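# High-Gain Doubling of the Crossover Law Learned by an Adaptive Observer in Disproportionation Redox Flow Batteries undergoing Slow Self-Discharge

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines which crossover law is left in the parameters of the adaptive observer of Ascencio, Smith, Monroe and Howey after one self-discharge. The analysis assumes exact measurements, constant flow, a slow discharge and a small initial state error. The basis is a Lipschitz, unimodal, localized partition of unity on a grid of spacing $h$, such as normalized Gaussians or continuous B-splines. The stored law is obtained from a periodic cell problem, with root-mean-square relative error $O(\sqrt h)$ uniformly in the effective adaptation gain. At high gain on a fine grid, the on-line estimate of cumulative crossover is accurate, but an observer started from zero parameters stores *twice* the true law. At the other gains, the shortfall from doubling is comparable to the on-line error, so tuning cannot make both estimates correct. Averaging the initial and final parameters removes the high-gain bias without persistent excitation or stored data.

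## I. Introduction

Crossover of active species through the separator causes self-discharge in redox flow batteries. For disproportionation redox flow batteries (DRFBs), it has been estimated together with the state of charge by an adaptive observer [1] and by an augmented state observer [2]. In [1] the crossover flux is expanded in normalized radial basis functions (RBFs), and the estimation errors are proved to be ultimately bounded. The flux estimated during a laboratory self-discharge agrees with a linear law, and its predictive use is suggested.

Prediction from the model, however, relies on the function stored in the final parameters. Classical guarantees that an RBF estimator learns this function require a recurrent trajectory [3], whereas a self-discharge passes each state of charge once. Convergence under finite excitation can be recovered by adding a data memory [4], [5], and a simulation in [5] shows that the classical law may learn poorly without one.

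Some features of memoryless gradient laws are also known. Large gains can slow their convergence [6], and successive projections onto nearly parallel constraints can cause almost complete forgetting [7]. Most closely related, Li and Hiratani [8] express one-pass kernel regression through the inverse of a triangular kernel matrix and show that it fits shifted targets. These results give bounds, worst cases or matrix formulas. They do not evaluate the function learned along a monotone sweep.

The question addressed here is therefore: *which crossover law has the observer learned when the self-discharge ends?* For a slow, noise-free discharge with a settled state estimate and a fine uniform basis, the answer is

$$\text{stored law}\approx\text{initial guess}+M(\gamma)\,(\text{true law}-\text{initial guess}).$$

Here $\gamma$ is an explicit local gain, and $M(\gamma)$ tends to $2$ as $\gamma\to\infty$. Informally, the parameters behind the current state have completed their update and those ahead have not begun, so the on-line estimate contains only half of the eventual update. This picture is not a proof, and it gives the wrong limit for a piecewise constant basis. The proof uses a positivity argument to fix the limit, and a Lyapunov estimate to transfer it to the full observer, including leakage and basis functions evaluated at the estimated state.

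### A. Notation

For vectors, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the Euclidean, sum and maximum norms. For 1-periodic functions, $\langle f,w\rangle=\int_0^1fw$, $\|f\|_2^2=\langle f,f\rangle$, and $\|f\|_\infty$ is the supremum norm. Derivatives are understood almost everywhere. Constants implied by $\lesssim$ and $O(\cdot)$ may depend on the fixed data and on the constants in the hypotheses, but not on the parameters $\varepsilon,h,\lambda,\gamma$ introduced below.

## II. Modeling DRFB Self-Discharge

### A. Lumped Parameter Model

Let $x=[SOC,SOC_{\rm cell}]^\top$ collect the overall and half-cell states of charge. At open circuit, with constant flow rate $Q$ and exact measurements, the model of [1] is

$$\dot x=Ax+EQ_x(y),\quad y=Cx,\qquad A=\begin{bmatrix}0&0\\a&-a\end{bmatrix},\quad E=-\begin{bmatrix}e_1\\e_2\end{bmatrix},\quad C=\begin{bmatrix}0&1\end{bmatrix}.\tag{1}$$

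Here $Q_x$ is the crossover law, $a=Q/V_c$, $e_1=1/(c_0V_{\rm res})$ and $e_2=1/(c_0V_c)$. The constants $c_0$, $V_{\rm res}$ and $V_c$ are the initial concentration, reservoir volume and half-cell pore volume. Fix $0\le s_N<s_0\le1$. The experiment starts at $y(0)=s_0$ and ends at the first time $T$ with $y(T)=s_N$.

**Condition 1.** $Q_x=\varepsilon q$, where the fixed function $q:\mathbb R\to\mathbb R$ is Lipschitz and lies between two positive constants. In addition, $0<-\dot y(0)\lesssim\varepsilon$.

The last requirement holds if the half-cell and reservoir start in equilibrium. Only the values of $q$ on $[s_N,s_0]$ affect the experiment, so a linear law is allowed when $s_N>0$.

**Property 1.** *Let $v=-\dot y/\varepsilon$ and $\nu=v-e_1q(y)$. For small $\varepsilon$,*

$$0<v\lesssim1,\qquad T\lesssim1/\varepsilon,\qquad\int_0^T|\nu|\,dt\lesssim1 .$$

*Proof.* Write $\dot q=\frac{d}{dt}q(y)$, so that $|\dot q|\lesssim\varepsilon|v|$. From (1), $\dot v=a(e_1q-v)+e_2\dot q$. For small $\varepsilon$ the last term is at most $a|v|/2$ in magnitude, so $v$ stays positive and bounded. Then $\dot\nu=-a\nu+O(\varepsilon)$, whence $|\nu|\lesssim\mathrm e^{-at}+\varepsilon$. The inequality $\varepsilon\int_0^t(e_1q+\nu)\le1$ for $t\le T$ bounds $T$, and the last claim follows. ∎

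### B. Approximate Crossover Model

Set $h=(s_0-s_N)/N$, $s(z)=s_0-hz$ and $s_j=s(j)$. The basis $\Psi=[\psi_0,\dots,\psi_N]$ is written as a function of $z$. During the discharge, $z=(s_0-y)/h$ increases from $0$ to $N$.

**Condition 2.** $\Psi$ is Lipschitz, $\|\Psi\|_1+\|\Psi'\|_1\lesssim1$ on $\mathbb R$, and $\|\Psi\|\gtrsim1$ on $[0,N]$.

**Condition 3.** There is a fixed Lipschitz function $\varphi\ge0$, nondecreasing up to some $z_*$ and nonincreasing afterwards, with $\varphi+|\varphi'|\lesssim\mathrm e^{-|z|}$. Its translates $\varphi_j=\varphi(\cdot-j)$, $j\in\mathbb Z$, sum to $1$. With $\psi_j=0$ for $j\notin\{0,\dots,N\}$,

$$\sum_{j\in\mathbb Z}\big(|\psi_j-\varphi_j|+|\psi_j'-\varphi_j'|\big)\lesssim D(z):=\mathrm e^{-z}+\mathrm e^{z-N}\quad\text{on }[0,N].$$

No symmetry of $\varphi$ is required. Centred B-splines of degree at least one satisfy both conditions.

So do normalized Gaussians, $\psi_j\propto\exp(-(z-j)^2/2\varsigma^2)$ with $\sum_{j=0}^N\psi_j=1$, for any fixed $\varsigma>0$. Indeed, $\psi_j\le\exp(-n(n-1)/2\varsigma^2)$ when $j$ is $n$ places from the centre nearest to $z$. Together with $\psi_j'=\varsigma^{-2}\psi_j(j-\sum_ii\psi_i)$, this gives Condition 2. For Condition 3, normalize over all of $\mathbb Z$. Then $1/\varphi(z)=\sum_i\exp((2iz-i^2)/2\varsigma^2)$ is convex, so $\varphi$ is unimodal, and the omitted centres contribute only Gaussian tails.

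## III. Adaptive Observer Analysis

### A. Adaptive Observer

With adaptation matrix $\Lambda^{-1}=\lambda I$, $\lambda>0$, as in its experiment, the observer of [1] is

$$\dot{\hat x}=A\hat x+E\Psi(\hat z)\hat\theta+L\tilde y,\qquad\dot{\hat\theta}=\lambda\Big(\Psi(\hat z)^\top F\tilde y-\tfrac12\sigma\hat\theta|\tilde y|\Big).\tag{2}$$

Here $\tilde x=x-\hat x$, $\tilde y=C\tilde x$ and $\hat z=(s_0-C\hat x)/h$. Solutions exist globally, since the leakage term is dissipative and the other terms grow at most linearly. Throughout, $\sigma\ge0$, $L$, $F$ and $P\succ0$ are fixed and satisfy

$$\bar A^\top P+P\bar A\prec0,\qquad PE=C^\top F,\qquad\bar A=A-LC.\tag{3}$$

Every solution of the matrix inequality and equality problem in [1] satisfies (3).

Two outputs must be distinguished: the *on-line estimate* $\xi(t)=\Psi(\hat z(t))\hat\theta(t)$ and the *stored law* $\hat Q_t(s(z))=\Psi(z)\hat\theta(t)$.

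Put $b=-\bar A^{-1}E$ and $g=FCb$. By (3), $g=-b^\top\bar A^\top Pb>0$. Define

$$\gamma(s)=\frac{\lambda gh}{e_1Q_x(s)},\qquad\Gamma=\frac{\lambda h}{\varepsilon},\qquad\kappa=\frac{(1+\lambda)\varepsilon}{h^2}.\tag{4}$$

The local gain $\gamma$ is the adaptation rate $\lambda g$ multiplied by the time needed to cross one grid cell. It is comparable to $\Gamma$, and $\log\gamma$ has Lipschitz constant $O(1)$. The discharge is called *slow* if $\kappa\le\kappa_0$, a sufficiently small constant with the same dependence as the implied constants. Every value of $\Gamma$ is compatible with slowness.

### B. Observer Estimation Error

The usual Lyapunov argument compares $\hat\theta$ with constant ideal parameters. Here it is compared with a moving reference. Functions of $s$ are evaluated at $s(z)$.

**Lemma 1.** *Let Conditions 1–2 hold and the discharge be slow. Let Lipschitz functions $\theta^*:[0,N]\to\mathbb R^{N+1}$ and $r:[0,N]\to\mathbb R$ satisfy*

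$$\Psi\theta^*=q-r,\qquad\|\theta^*\|_\infty+(1+\Gamma)|r|+|r'|\lesssim1,\tag{5}$$

*and put $R=(\theta^*)'-\gamma r\Psi^\top$. Define*

$$\delta=\tilde x/\varepsilon-br(z),\qquad\vartheta=\hat\theta/\varepsilon-\theta^*(z),\qquad V=\lambda\delta^\top P\delta+\|\vartheta\|^2.$$

*Then, for every $t_0\in[0,T]$,*

$$\sup_{[t_0,T]}V+\lambda\int_{t_0}^T\|\delta\|^2dt\lesssim V(t_0)+\kappa+\Big(\int_0^N\|R\|\,dz\Big)^2.\tag{6}$$

*Proof.* Let $\mu=\varepsilon/h\le\kappa h$ and $\hat\Psi=\Psi(\hat z)$. Since $\dot z=\mu v$, $\bar Ab=-E$ and $\lambda g=\mu e_1q\gamma$, equations (1)–(2) give

$$\begin{aligned}\dot\delta&=\bar A\delta-E\hat\Psi\vartheta+f_1,\\ \dot\vartheta&=\lambda\hat\Psi^\top FC\delta+f_2-\tfrac12\lambda\sigma|\tilde y|(\vartheta+\theta^*),\end{aligned}$$

where

$$f_1=E(\Psi-\hat\Psi)\theta^*-\mu vr'b,\qquad f_2=\lambda gr(\hat\Psi-\Psi)^\top-\mu\nu\gamma r\Psi^\top-\mu vR.$$

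As $\hat z-z=\tilde y/h$ and $|\tilde y|\lesssim\varepsilon(\|\delta\|+|r|)$, Condition 2 yields $\|\hat\Psi-\Psi\|_1\lesssim\mu(\|\delta\|+|r|)$. As $\lambda=\mu\Gamma$, (5) yields $\lambda|r|+\lambda r^2\lesssim\mu$, and hence also $\lambda|r|\lesssim\sqrt{\lambda\mu}$. Therefore

$$\|f_1\|\lesssim\mu(\|\delta\|+1),\qquad\|f_2\|\lesssim\mu\sqrt{\lambda\mu}\,\|\delta\|+\mu\big(\mu+|\nu|+v\|R\|\big).$$

Next, $-\vartheta^\top(\vartheta+\theta^*)\le\|\vartheta\|\|\theta^*\|\lesssim h^{-1/2}\|\vartheta\|$. The contribution of leakage to $\dot V$ is thus bounded above by a constant times

$$\lambda\varepsilon h^{-1/2}\|\delta\|\|\vartheta\|+\mu^2\|\vartheta\|.$$

The cross terms $-2\lambda\delta^\top PE\hat\Psi\vartheta$ and $2\lambda\vartheta^\top\hat\Psi^\top FC\delta$ cancel by (3). Young's inequality and the smallness of $\mu$ then give, for some constant $c>0$,

$$\dot V+c\lambda\|\delta\|^2\lesssim\mu\Big[\lambda\mu+(\mu^2+\lambda\varepsilon)V+\big(\mu+|\nu|+v\|R\|\big)\sqrt V\Big].$$

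Integrate this using Property 1, $\mu T\lesssim1/h$ and $\mu v\,dt=dz$. With $S=\sup_{[t_0,T]}V$, the left side of (6) is at most a constant times

$$V(t_0)+\kappa+\kappa S+\Big(\kappa+\int_0^N\|R\|\,dz\Big)\sqrt S.$$

For small $\kappa_0$, the terms containing $S$ are absorbed by Young's inequality. ∎

### C. Periodic Cell Problem

The reference is built from a periodic corrector, as in homogenization theory [9]. For 1-periodic $w\in L^2(0,1)$, define

$$G_w(z)=\int_{-\infty}^z\varphi(\zeta)w(\zeta)\,d\zeta,\qquad(\mathcal Kw)(z)=\sum_{j\in\mathbb Z}\varphi(z-j)G_w(z-j).$$

If the parameters move at rates $\varphi_jw$, then $G_w(z-j)$ is the update accumulated by parameter $j$, and $\mathcal Kw$ is the resulting on-line correction. The partition of unity gives $|G_w|\le\int_0^1|w|$ and $G_w(+\infty)=\langle w,1\rangle$. In particular, $\|\mathcal Kw\|_\infty\le\|w\|_2$.

Unfolding the sum gives $\langle f,\mathcal Kw\rangle=\int_{\mathbb R}G_f'G_w$, so that

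$$\langle f,\mathcal Kw\rangle+\langle w,\mathcal Kf\rangle=\langle f,1\rangle\langle w,1\rangle.\tag{7}$$

Differentiating the sum and using $\sum_j\varphi_j'=0$ gives

$$(\mathcal Kw)'=kw-\mathcal Nw,\qquad k=\sum_j\varphi_j^2,\qquad(\mathcal Nw)(z)=-\sum_j\varphi'(z-j)\int_{z_*}^{z-j}\varphi w.\tag{8}$$

The function $k$ is continuous, periodic and positive, and $\|\mathcal Nw\|_\infty\lesssim\int_0^1|w|$.

**Lemma 2.** *For $\varphi$ as in Condition 3, there is a bounded periodic $w_\infty\ge0$ with $\mathcal Kw_\infty=1$ and $\langle w_\infty,1\rangle=2$.*

*Proof.* For $w\ge0$, both $-\varphi'(\zeta)$ and $\int_{z_*}^\zeta\varphi w$ vanish or have the sign of $\zeta-z_*$. Hence $\mathcal Nw\ge0$. Integrating (8) over a period gives $\langle\mathcal Nw,1\rangle=\langle kw,1\rangle$. Thus $k^{-1}\mathcal N$ preserves positivity and the mass $\langle kw,1\rangle$.

The Krylov–Bogolyubov averaging argument now applies. The iterates $(k^{-1}\mathcal N)^n1$ are bounded in $L^1$, and therefore in $L^\infty$. Their Cesàro means have a weak $L^2$ limit point $w\ge0$, which has positive mass and satisfies $kw=\mathcal Nw$. By (8), $\mathcal Kw$ is constant. By (7) with $f=w$, that constant is $\langle w,1\rangle/2$. Rescaling $w$ completes the proof. ∎

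Fix such a function and put $\chi=\|w_\infty\|_2^2/4\ge1$.

**Lemma 3.** *For each $\gamma>0$, the cell problem*

$$w/\gamma+\mathcal Kw=1\tag{9}$$

*has a unique periodic solution $w_\gamma$, and $\|w_\gamma\|_\infty+\|\gamma\partial_\gamma w_\gamma\|_\infty\lesssim1$. Its mean $M(\gamma)=\langle w_\gamma,1\rangle$ lies in $(0,2)$ and satisfies*

$$\frac{2-M}{2\chi}\le\frac M\gamma\le\frac{2-M}{2},\qquad\text{equivalently}\qquad\frac{2\gamma}{\gamma+2\chi}\le M\le\frac{2\gamma}{\gamma+2}.\tag{10}$$

*Proof.* By (7), $\langle w,\mathcal Kw\rangle\ge0$. The Lax–Milgram theorem shows that $\gamma^{-1}+\mathcal K$ has an inverse on $L^2$ of norm at most $\gamma$.

Write $w=w_\gamma$. Testing (9) against $w$ and against $w_\infty$, and using (7) and Lemma 2, gives

$$\frac{\|w\|_2^2}{\gamma}=\frac{M(2-M)}2,\qquad\frac{\langle w_\infty,w\rangle}{\gamma}=2-M.$$

The first identity implies $0<M<2$. Together they give $\|w\|_2^2=\frac M2\langle w_\infty,w\rangle$, so Cauchy–Schwarz yields $M^2\le\|w\|_2^2\le\chi M^2$. Substitution into the first identity proves (10).

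The solution is smooth in $\gamma$ with values in $L^2$, and also in $L^\infty$ because $w=\gamma(1-\mathcal Kw)$. The function $u=\gamma\partial_\gamma w$ solves $(\gamma^{-1}+\mathcal K)u=w/\gamma$, so $\|u\|_2\le\|w\|_2\lesssim1$. By (8),

$$w'/\gamma+kw=\mathcal Nw,\qquad(u-w)'/\gamma+k(u-w)=\mathcal Nu-kw.$$

By variation of constants, a periodic solution of $f'/\gamma+kf=p$ obeys $\|f\|_\infty\le\|p\|_\infty/\min k$. Applying this to the two equations in turn gives the uniform bounds. ∎

### D. Stored Crossover Law

**Theorem 1.** *Let Conditions 1–3 and (3) hold, and let the discharge be slow. Let the initial guess $q_0:\mathbb R\to\mathbb R$ have supremum norm and Lipschitz constant $O(1)$, and suppose that*

$$\lambda\|\tilde x(0)\|^2+\sum_{j=0}^N|\hat\theta_j(0)-\varepsilon q_0(s_j)|^2\lesssim\varepsilon^2.\tag{11}$$

*Define $q_1=q_0+M(\gamma)(q-q_0)$, with $\gamma=\gamma(s)$ from (4). Then*

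$$\sum_{j=0}^N|\hat\theta_j(T)-\varepsilon q_1(s_j)|^2\lesssim\varepsilon^2,\qquad\|\hat Q_T-\varepsilon q_1\|_{L^2(s_N,s_0)}\lesssim\varepsilon\sqrt h.\tag{12}$$

*Moreover, for all $0\le t_1\le t_2\le T$,*

$$e_1\int_{t_1}^{t_2}\big(Q_x(y)-\xi\big)dt=\int_{y(t_2)}^{y(t_1)}\frac{M(\gamma)}{\gamma}\Big(1-\frac{q_0}q\Big)ds+O\big(h+\sqrt{h/\Gamma}\big).\tag{13}$$

The left side of (13) is the on-line error in cumulative crossover, measured in units of state of charge.

*Proof.* Put $d=q-q_0$ and, for $j\in\mathbb Z$,

$$H_j(z,s)=q_0(s)+d(s)\,G_{w_{\gamma(s)}}(z-j),\qquad\text{so that}\qquad\partial_zH_j=d(s)\,w_{\gamma(s)}(z)\,\varphi_j(z).$$

Since $\log\gamma$ is Lipschitz, Lemma 3 shows that $H_j$ and $q_1$ are bounded and Lipschitz in $s$, with constants $O(1)$. The same holds for $\partial_zH_j$, with constants $O(\varphi_j(z))$.

*Construction of the reference.* With $s=s(z)$, set

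$$r(z)=\frac{d\,w_\gamma(z)}\gamma=d\,\big(1-\mathcal Kw_\gamma(z)\big),\qquad\theta_j^\circ(z)=H_j(z,s_j),\quad0\le j\le N.$$

The first expression for $r$ gives $\Gamma|r|\lesssim1$. The second, together with (8), gives $|r|+|r'|\lesssim1$. Since $|s(z)-s_j|=h|z-j|$,

$$(\theta_j^\circ)'=\gamma r\varphi_j+O(h|z-j|\varphi_j),\qquad\text{hence}\qquad\|(\theta^\circ)'-\gamma r\Psi^\top\|\lesssim h+D.$$

Also $q-r=\sum_{j\in\mathbb Z}\varphi_jH_j(z,s(z))$. The defect $\rho=q-r-\Psi\theta^\circ$ is therefore

$$\rho=\sum_{j\in\mathbb Z}\varphi_j\big[H_j(z,s(z))-H_j(z,s_j)\big]+\sum_{j\in\mathbb Z}(\varphi_j-\psi_j)H_j(z,s_j).$$

Each square bracket and its total $z$-derivative are $O(h(1+|z-j|))$. Condition 3 then gives $|\rho|+|\rho'|\lesssim h+D$. Consequently

$$\theta^*=\theta^\circ+\rho\,\Psi^\top/\|\Psi\|^2$$

satisfies (5), with $\|\theta^*-\theta^\circ\|\lesssim1$ and $\int_0^N\|R\|\,dz\lesssim\int_0^N(h+D)\,dz\lesssim1$.

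*Final parameters.* The decay of $\varphi$ gives

$$\theta_j^\circ(0)=q_0(s_j)+O(\mathrm e^{-j}),\qquad\theta_j^\circ(N)=q_1(s_j)+O(\mathrm e^{j-N}).$$

By (11) and $\lambda r^2\lesssim1$, it follows that $V(0)\lesssim1$. Lemma 1 yields

$$\sup_{[0,T]}V+\lambda\int_0^T\|\delta\|^2dt\lesssim1.\tag{14}$$

At $t=T$ this proves the first part of (12).

Let $\Delta_j=\hat\theta_j(T)/\varepsilon-q_1(s_j)$. Then $|\Psi\Delta|^2\lesssim\sum_j|\psi_j|\Delta_j^2$ and $\int_0^N|\psi_j|\,dz\lesssim1$. Furthermore, $\sum_j\psi_jq_1(s_j)=q_1(s(z))+O(h+D)$. Integrating the squared errors with $|ds|=h\,dz$ proves the second part.

*On-line estimate.* The state error equation can be written as

$$E\big(Q_x(y)-\xi-\varepsilon r\big)=\dot{\tilde x}-\varepsilon\bar A\delta.$$

By (14), $\|\tilde x\|\lesssim\varepsilon+\varepsilon/\sqrt\lambda\lesssim h+\sqrt{h/\Gamma}$ and $\varepsilon\int_0^T\|\delta\|\,dt\lesssim\varepsilon\sqrt{T/\lambda}\lesssim\sqrt{h/\Gamma}$. Up to the stated error, the left side of (13) therefore equals

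$$e_1\varepsilon\int_{t_1}^{t_2}r\,dt=\varepsilon\int_{t_1}^{t_2}\frac rq(v-\nu)\,dt=h\int_{z(t_1)}^{z(t_2)}\frac rq\,dz+O(\varepsilon).$$

The integrand $(d/q)(1-\mathcal Kw_\gamma)$ is uniformly bounded and Lipschitz in $s$. For fixed $s$ it is periodic in $z$, with mean $(d/q)M/\gamma$. Freezing $s$ on each grid cell costs $O(h)$ in total, as do the two incomplete cells. This proves (13). ∎

**Corollary 1.** *Under the hypotheses of Theorem 1, with norms in $L^2(s_N,s_0)$:*

1. *The left side of (13) is $O(h+1/\Gamma)$, while*
$$\|\hat Q_T-(2Q_x-\hat Q_0)\|\lesssim\varepsilon(\sqrt h+1/\Gamma).$$
*In particular, if $\hat\theta(0)=0$, then $\hat Q_T/\varepsilon\to2q$ as $h\to0$ and $\Gamma\to\infty$.*

2. *The averaged parameters $\frac12(\hat\theta(0)+\hat\theta(T))$ represent $Q_x$ with relative error $O(\sqrt h+1/\Gamma)$.*

3. *Suppose that the parameters are carried through $n$ discharges, each satisfying Condition 1 and the state bound in (11). With all constants, including $\kappa_0$, allowed to depend on $n$, the final stored law is within $O(\varepsilon\sqrt h)$ of*
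$$\varepsilon\big[q-(1-M(\gamma))^n(q-q_0)\big].$$

*Proof.* By (10), $2-M$ and $M/\gamma$ are $O(1/\Gamma)$, and $2\sqrt{h/\Gamma}\le h+1/\Gamma$. The argument for (12) also gives $\|\hat Q_0-\varepsilon q_0\|\lesssim\varepsilon\sqrt h$. This proves the first two claims. The first part of (12) is the parameter hypothesis in (11) with $q_1$ in place of $q_0$, so the third follows by induction. ∎

In the same limit, successive discharges from zero parameters thus leave the laws $2Q_x,\,0,\,2Q_x,\,0,\dots$ The correction in item 2 is Krasnosel'skii's averaging step [10], which reaches a fixed point at once when the map is a reflection.

**Remark 1.** Gain tuning cannot reconcile the two outputs on a fine grid. For $q_0=0$, the leading terms of (12)–(13) say that the stored law is $M$ times the true one, and that the mean on-line estimate is too low by the fraction $M/\gamma$. By (10), this fraction is small if and only if $M$ is close to $2$. Wherever $M=1$, it lies between $1/(2\chi)$ and $1/2$.

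**Remark 2.** Continuity of the basis matters. For the indicator function of $[0,1)$, equation (9) gives $w_\gamma=\gamma\mathrm e^{-\gamma z}$ on $[0,1)$, so that $M=1-\mathrm e^{-\gamma}\to1$.

**Remark 3.** For bounded $\lambda$, the state bound in (11) can be met by switching adaptation on after the linear observer has settled. With parameters frozen at size $O(\varepsilon)$, stability of $\bar A$ brings $\tilde x$ to $O(\varepsilon)$ in time $O(\log(1/\varepsilon))$.

### E. Fixed Observer Design

For a fixed design, $\Gamma\to\infty$ as the crossover becomes weaker. This limit can be computed for coarse or irregular bases too. Norm preservation below is a continuous form of the known mechanism in [6], [7]. The additional content is its validity for the full observer (2).

**Theorem 2.** *Fix $N$, $\Psi$ and $\lambda$, and let Conditions 1–2 and (3) hold. Let $\hat\theta(0)=\varepsilon\theta_0$ with $\theta_0$ fixed, and let $\|\tilde x(0)\|\lesssim\varepsilon$. Then $\hat\theta(T)/\varepsilon\to\Theta(N)$ as $\varepsilon\to0$, where*

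$$\Theta'=p\,\Psi^\top,\qquad p=\frac{dq/dz-\Psi'\Theta}{\|\Psi\|^2},\tag{15}$$

*and $\Theta(0)$ is the orthogonal projection of $\theta_0$ onto the hyperplane $\Psi(0)\theta=q(s_0)$. On that hyperplane, the map $\Theta(0)\mapsto\Theta(N)$ is an isometry.*

*Proof.* The linear equation (15) preserves $\Psi\Theta=q$. The difference of two such solutions is orthogonal to $\Psi^\top$ and has derivative parallel to $\Psi^\top$, so its norm is constant.

Given $\eta>0$, choose a Lipschitz $p_\eta$ with $|p_\eta|\le\sup|p|$ and $\int_0^N|p-p_\eta|\,dz\le\eta$. Put $r=p_\eta/\gamma$ and $\theta^*=\Theta-r\Psi^\top/\|\Psi\|^2$. As $\varepsilon\to0$, both $r$ and $r'$ tend to zero uniformly. Thus (5) holds for small $\varepsilon$, with constants independent of $\eta$, and $\limsup_{\varepsilon\to0}\int_0^N\|R\|\,dz\lesssim\eta$.

On a fixed interval $[0,t_0]$, continuous dependence shows that $(\tilde x,\hat\theta)/\varepsilon$ differs by $o(1)$ from the solution, with the same initial data, of

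$$\dot X=\bar AX-E\Psi(0)\big(\theta-\Theta(0)\big),\qquad\dot\theta=\lambda\Psi(0)^\top FCX.$$

In this linear system, $\theta-\Theta(0)$ stays parallel to $\Psi(0)^\top$. LaSalle's principle, applied to $\lambda X^\top PX+\|\theta-\Theta(0)\|^2$, gives $(X,\theta)\to(0,\Theta(0))$. By linearity, the convergence is uniform over bounded $X(0)$.

Hence $\limsup_{\varepsilon\to0}V(t_0)\to0$ as $t_0\to\infty$. Apply (6) and let $\varepsilon\to0$, then $t_0\to\infty$ and $\eta\to0$. ∎

## IV. Results for a Linear Crossover Law

Consider the law $Q_x(s)=k_{\rm mt}c_0s$ used for validation in [1], with $\varepsilon=k_{\rm mt}c_0$ and $\hat\theta(0)=0$. For the piecewise linear basis $\psi_j(z)=\max(0,1-|z-j|)$, this law is represented exactly and (15) can be solved by hand.

Let $\Delta_j=s_j-\Theta_j$ and $\varrho(\zeta)=\sqrt{\zeta^2+(1-\zeta)^2}$. Initially $\Delta_0=0$ and $\Delta_j=s_j$ for $j\ge1$. On the cell $z=j+\zeta$, $0\le\zeta\le1$, only two components move. They keep their norm and stay orthogonal to $(1-\zeta,\zeta)$, so

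$$(\Delta_j,\Delta_{j+1})=s_{j+1}\frac{(-\zeta,\,1-\zeta)}{\varrho(\zeta)}.$$

It follows that $\Theta_j(N)=s_j+s_{j+1}$ for $j<N$, and $\Theta_N(N)=s_N$. Table I evaluates this at the seven centres used in [1].

**Table I.** Exact limit from Theorem 2 for the piecewise linear basis, in units of $k_{\rm mt}c_0$.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| True law at $s_j$ | 0.95 | 0.80 | 0.65 | 0.50 | 0.35 | 0.20 | 0.05 |
| Stored law at $s_j$ | 1.75 | 1.45 | 1.15 | 0.85 | 0.55 | 0.25 | 0.05 |

On all cells but the last, the stored law is a straight line with exactly twice the true slope. A check of linearity on those cells would therefore not reveal the bias. For general $N$, the discrepancy on the last cell shows that the rate $\sqrt h$ in (12) cannot be improved.

For this basis, $w_\infty=\varrho^{-3}$ on $[0,1]$ has the properties in Lemma 2. Indeed, $G_{w_\infty}(\zeta-1)=1-(1-\zeta)/\varrho$ and $G_{w_\infty}(\zeta)=1+\zeta/\varrho$. Thus

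$$\chi=\frac14\int_0^1\varrho^{-6}\,d\zeta=\frac12+\frac{3\pi}{16}\approx1.089.$$

By Remark 1, wherever the gain stores the correct law in the fine-grid limit, the mean on-line estimate is too low by between 45% and 50%.

## V. Concluding Remarks

The crossover law stored by the observer of [1] has been determined for slow, noise-free self-discharge at constant flow, starting from a settled state estimate. For fine uniform bases satisfying Conditions 2–3, high effective gain reflects the initial guess about the true law. This limit does not depend on the shape of the basis function, the admissible feedback gain or the fixed leakage coefficient. In that regime, the midpoint of the initial and final parameters should be used for prediction.

These results are consistent with the boundedness theorem and the on-line agreement reported in [1]. The laboratory data have not been reprocessed here. That experiment also began with a large state error, so no numerical claim is made about its final parameters. Measurement noise and time-varying flow remain to be analysed.
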